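\documentclass{article}
\usepackage{times}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{natbib}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{cor}{Corollary}

\begin{document}

\title{A Borell--TIS Inequality for the Supremum of Student's $t$-Statistics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
I prove Gaussian concentration for the supremum $T^*$ of any family of $t$-statistics of Gaussian data, each with its own variance estimate on $\nu$ degrees of freedom. Taking $T^*\geq0$ and $c_\nu=E\chi_\nu\sim\sqrt\nu$, both tails of $c_\nu T^*/\sqrt{\nu+T^{*2}}$ around one and the same center are at most $e^{-a^2/2}$, whatever the number of statistics, their correlations and the sample size. I also bound the Mills ratio of $T^*$ and compare $T^*$ sharply with the Gaussian supremum. This gives a version for suprema of Conjecture 1 in \citet{AuerCF02}, and simultaneous confidence intervals that adapt to an unknown covariance in any dimension.
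\end{abstract}

The starting point is a deterministic lemma about functions on the circle.
\begin{lemma}
\label{lemma:circle}
Let $p_v,q_v$, for $v$ in a finite set, be Lipschitz functions on $\mathbb R/2\pi\mathbb Z$. Suppose that $q_v\leq p_v$, with equality at every local maximum of $p_v$. Then $p=\max_v p_v$ and $q=\max_v q_v$ satisfy, for every Borel function $\eta\geq0$,
\[
\int_0^{2\pi}\eta(p)\,|p'|\,d\phi\leq\int_0^{2\pi}\eta(q)\,|q'|\,d\phi~.
\]
\end{lemma}
\begin{proof}
By the area formula, the two sides are $\int\eta(\ell)\,\#p^{-1}(\ell)\,d\ell$ and $\int\eta(\ell)\,\#q^{-1}(\ell)\,d\ell$. For almost every $\ell$, the set $p^{-1}(\ell)$ is finite and contains no local extremum of $p$. If it is not empty, it has $2j$ points and cuts the circle into arcs on which $p-\ell$ is alternately positive and negative.

Let $\phi$ maximize $p$ on one of the $j$ positive arcs, and choose $v$ with $p_v(\phi)=p(\phi)$. Then $\phi$ is a local maximum of $p_v$, so $q(\phi)\geq q_v(\phi)=p(\phi)>\ell$. At both ends of the arc $q\leq p=\ell$. Hence $q$ takes the value $\ell$ at least twice on the closed arc. These $j$ closed arcs are disjoint, so $\#q^{-1}(\ell)\geq2j$.
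\end{proof}

The lemma will be applied in the following setting. We observe $n=\nu+1\geq2$ independent copies of a Gaussian family indexed by a countable set $V$, with means $\mu_v$, variances $\sigma_v^2>0$ and arbitrary correlations. Let $Z=(Z_v)$ be the same family standardized to mean $0$ and variance $1$. With $\bar X_v$ the sample mean and $S_v^2$ the unbiased sample variance, put
\[
T_v=\frac{\sqrt n(\bar X_v-\mu_v)}{S_v},\qquad T^*=\sup_{v\in V}\,(T_v)_+,\qquad R=\frac{T^*}{\sqrt{\nu+T^{*2}}},
\]
where $R=1$ if $T^*=\infty$. Adjoining the variables $-Z_v$ turns $T^*$ into $\sup_v|T_v|$. Let $\chi_\nu$ be the length of a standard Gaussian vector in $\mathbb R^\nu$, and
\[
c_\nu=E\chi_\nu=\sqrt2\,\Gamma(\tfrac{\nu+1}2)/\Gamma(\tfrac\nu2)~.
\]
Jensen's inequality and $c_\nu c_{\nu+1}=\nu$ give $\nu^2/(\nu+1)\leq c_\nu^2\leq\nu$.

After an orthogonal transformation of the sample we have
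\[
T_v=\frac{\sqrt\nu\,z_v}{|g_v|},\qquad R=\sup_v\frac{(z_v)_+}{|x_v|},\qquad x_v=(z_v,g_v)\in\mathbb R\times\mathbb R^\nu,
\]
where the $n$ rows of the array $x=(x_v)$ are independent copies of $Z$. Write $g_v=(\tilde g_v,b_v)$ with $b_v\in\mathbb R$, and $\tilde x_v=(z_v,\tilde g_v)$. Then $\tilde R=\sup_v(z_v)_+/|\tilde x_v|$ is distributed as the statistic $R$ of $n-1$ observations, and $R\leq\tilde R$.

Call the family \emph{regular} if $V$ is finite and the covariance is nonsingular. In this case $x$ has a density, and the maximizing indices used below are almost surely unique. Every family can be approximated by regular ones: restrict to large finite subsets of $V$, and replace $Z$ by $\sqrt{1-\epsilon^2}Z+\epsilon W$, where $W$ is an independent standard Gaussian vector. Along a suitable sequence, $R$, $\tilde R$ and $\sup_vZ_v$ converge in probability.

Now rotate the first row against the last one:
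\[
z_v(\phi)=z_v\cos\phi+b_v\sin\phi,\qquad b_v(\phi)=-z_v\sin\phi+b_v\cos\phi,
\]
and $x_v(\phi)=(z_v(\phi),\tilde g_v,b_v(\phi))$. This is the rotation of Maurey and Pisier \citep{Pisier86}. We will use three facts.
\begin{itemize}
\item[(a)] The process $x(\phi)$ is stationary. So the expectation of each integral over the circle below is $2\pi$ times the expectation of its integrand at $\phi=0$.
\item[(b)] If an index $v^\circ$ is a function of $\tilde x$, then $b_{v^\circ}$ is standard normal and independent of $\tilde x$.
\item[(c)] If an index $v^*$ is a function of $(z_v,|g_v|)_{v\in V}$, then $U=b_{v^*}/|g_{v^*}|$ is independent of these variables, and is distributed as a coordinate of a uniform unit vector of $\mathbb R^\nu$. Indeed, applying one orthogonal map to all the $g_v$ preserves the law of $x$. In particular, $E|U|=\sqrt{2/\pi}/c_\nu$.
\end{itemize}

For $r=\cos\theta$ with $0\leq\theta\leq\pi/2$, and $\xi=(z,g)\in\mathbb R\times\mathbb R^\nu$, define
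\[
d_r(\xi)=\min\{\langle\xi,y\rangle:\ |y|=1,\ y_1\geq\sin\theta\}=|\xi|\sin\big(\max\{\theta-\omega,-\tfrac\pi2\}\big),
\]
where $\omega\in[0,\pi]$ is given by $\cos\omega=z/|\xi|$. This is the signed distance to the boundary of a circular cone. It is $1$-Lipschitz, it is positive exactly when $z/|\xi|>r$, and
\begin{equation}
\label{eq:d}
d_r(\xi)\leq z\sin\theta-|g|\cos\theta,\quad\text{with equality if } z\geq0~.
\end{equation}

The next lemma is the main step.
\begin{lemma}
\label{lemma:mono}
Let $V$ be finite, $h\in\mathbb R^V$, and $H(r,h)=E\max_v\,(d_r(x_v)+h_v)$. Then $r\mapsto H(r,h)+c_\nu r$ is nonincreasing on $[0,1]$.
\end{lemma}
\begin{proof}
Since $H$ is continuous in the covariance, we may assume that the family is regular. Fix $\theta\in(0,\pi/2)$. The function $d_r$ is continuously differentiable in $(\theta,\omega)$, and
\[
\partial_\theta d_r=-\partial_\omega d_r=|\xi|\,(\cos(\theta-\omega))_+=:L(\xi)\geq0~.
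\]
Let $v^*$ maximize $d_r(x_v)+h_v$. By dominated convergence, $\partial_\theta H=EL(x_{v^*})$. So we must prove that $EL(x_{v^*})\geq c_\nu\sin\theta$.

Consider
\[
p_v(\phi)=z_v(\phi)\sin\theta-|\tilde g_v|\cos\theta+h_v,\qquad q_v(\phi)=d_r(x_v(\phi))+h_v~.
\]
By \eqref{eq:d} we have $q_v\leq p_v$. At a local maximum of $p_v$ we have $b_v(\phi)=0$ and $z_v(\phi)\geq0$, so equality holds there. Lemma~\ref{lemma:circle} with $\eta=1$, together with (a), gives
\[
E|p'(0)|\leq E|q'(0)|~.
\]
The index $v^\circ$ maximizing $p_v(0)$ is a function of $\tilde x$, and $p'(0)=b_{v^\circ}\sin\theta$. By (b), the left side is $\sqrt{2/\pi}\sin\theta$.

The rotation preserves $|x_v|$, and the angle $\omega$ of $x_v(\phi)$ has derivative $-b_v/|g_v|$ at $\phi=0$. Hence $q'(0)=L(x_{v^*})\,U$. By (c), the right side is $\sqrt{2/\pi}\,EL(x_{v^*})/c_\nu$.
\end{proof}

I will use two consequences of the Gaussian isoperimetric theory of \citet{Borell75}, \citet{SudakovT78} and \citet{TsirelsonIS76}; see \citet{Ledoux96}. Let $\Phi$ be the standard normal distribution function, $\bar\Phi=1-\Phi$ and $I=\Phi'\circ\Phi^{-1}$. If $D$ is a $1$-Lipschitz function of a standard Gaussian vector, then for $a\geq0$
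\begin{equation}
\label{eq:conc}
P[D-ED\geq a]\leq e^{-a^2/2},\qquad P[D-ED\leq-a]\leq e^{-a^2/2}~.
\end{equation}
If $D$ is in the Gaussian Sobolev space $W^{1,1}$, the isoperimetric inequality and the coarea formula give
\begin{equation}
\label{eq:iso}
E|\nabla D|\geq\int I(P[D>r])\,dr~.
\end{equation}
For finite $V$ we apply them by writing $x_v=\Xi e_v$, with $\Xi$ a standard Gaussian matrix and $e_v$ fixed unit vectors.

For $D=\max_vZ_v$, \eqref{eq:conc} is the Borell--TIS inequality. The following theorem shows that it survives, with the same constant, when every variance is estimated.
\begin{theorem}
\label{theo:main}
For every Gaussian family and every $\nu\geq1$ there is $\rho\in[0,1]$, with $c_\nu\rho\leq E\sup_vZ_v$, such that for all $a\geq0$
\[
P[c_\nu(R-\rho)>a]\leq e^{-a^2/2},\qquad P[c_\nu(R-\rho)<-a]\leq e^{-a^2/2}~.
\]
\end{theorem}
\begin{proof}
First let $V$ be finite. Put $D_r=\max_vd_r(x_v)$ and $G(r)=ED_r$. Then $D_r$ is a $1$-Lipschitz function of $\Xi$, and $R>r$ if and only if $D_r>0$. The function $G$ is continuous, $G(0)=E\max_vZ_v\geq0$ and $G(1)\leq0$. Let $\rho$ be a zero of $G$. Lemma~\ref{lemma:mono} gives
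\[
G(r)\leq-c_\nu(r-\rho)\ \text{ for } r\geq\rho,\qquad G(r)\geq c_\nu(\rho-r)\ \text{ for } r\leq\rho~.
\]
The case $r=0$ is the bound on $\rho$. By \eqref{eq:conc},
\begin{align*}
P[R>r]&\leq P[D_r-ED_r\geq c_\nu(r-\rho)]\leq e^{-c_\nu^2(r-\rho)^2/2}, &&\rho\leq r\leq1,\\
P[R\leq r]&\leq P[D_r-ED_r\leq-c_\nu(\rho-r)]\leq e^{-c_\nu^2(\rho-r)^2/2}, &&0\leq r\leq\rho~.
\end{align*}
As $R\in[0,1]$, this proves the claim.

For infinite $V$, take finite sets increasing to $V$ and a subsequence along which the numbers $\rho$ converge. The events in the statement are defined by strict inequalities, so Fatou's lemma applies.
\end{proof}

The closest earlier result that I know is due to \citet{Gordon88}, from whom I take the idea of applying \eqref{eq:conc} to a distance. His min-max inequality gives $G(r)\leq G(0)-c_\nu r$, and hence the upper tail with $E\sup_vZ_v$ in place of $c_\nu\rho$. In general this is not the center. For $e^{\kappa n}$ independent coordinates, $R$ tends to $\sqrt{1-e^{-2\kappa}}$ while $E\sup_vZ_v/c_\nu$ tends to $\sqrt{2\kappa}$, so that bound is empty for $\kappa>1/2$. When the $Z_v$ are the standardized elements of a convex cone, both tails can be studied by integral geometry or duality \citep{Perlman69,AmelunxenLMT14,ThrampoulidisOH15}.

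Other results on studentized suprema are approximations for smooth fields \citep{Worsley94}, or assume bracketing conditions \citep{BercuGR02}, or need a complexity that is small relative to $n$ \citep{FanSZ18}. The recent Ehrhard inequalities of \citet{HuangTW26} and \citet{ByczkowskiMZ26} cover the multivariate Student law, in which all coordinates share one denominator. I know of no earlier concentration inequality for $T^*$ around its own center that is free of conditions on $V$, even with a worse constant.

The constant $1/2$ in the exponent is optimal, as a single index and $\nu\to\infty$ show. The transformation from $T^*$ to $R$ also has the right order at every height. To see this, fix $\kappa\in(0,1)$ and take the variables $W_0+\kappa\sqrt{n/d}\,\langle u,W\rangle$. Here $(W_0,W)$ is standard Gaussian in $\mathbb R^{1+d}$, and $u$ runs over a countable dense subset of the unit ball. As $d\to\infty$, the unstandardized sample vectors fill the ball of radius $\kappa\sqrt n$ around a standard Gaussian vector $\xi\in\mathbb R^n$. So, if $d$ grows fast enough with $n$,
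\[
R=\cos\big(\omega(\xi)-\arcsin(\kappa\sqrt n/|\xi|)\big)+o_P(n^{-1/2})~.
\]
The variables $\sqrt n(\pi/2-\omega(\xi))$ and $\sqrt2(|\xi|-\sqrt n)$ are independent and asymptotically standard normal. Therefore
\begin{equation}
\label{eq:example}
c_\nu(R-\kappa)\to N(0,1-\kappa^2/2)\quad\text{in distribution},
\end{equation}
and this variance is always between $1/2$ and $1$.

The same argument covers $F$-statistics, and two-sided $t$-statistics under any alternative.
\begin{theorem}
\label{theo:ext}
(i) Let the array $x$ consist of $k+\nu$ independent copies of $Z$, with $x_v=(z_v,g_v)\in\mathbb R^k\times\mathbb R^\nu$. Then $R=\sup_v|z_v|/|x_v|$ satisfies the two tail bounds of Theorem~\ref{theo:main} for some $\rho\in[0,1]$.

(ii) Let the means $\mu_v$ be arbitrary, and define $R$ from $T^*=\sup_v\sqrt n|\bar X_v|/S_v$. Then there is $\rho\in[0,1]$ such that for all $a\geq0$
\[
P[c_\nu(R-\rho)>a]\leq2e^{-a^2/2},\qquad P[c_\nu(R-\rho)<-a]\leq e^{-a^2/2}~.
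\]
\end{theorem}
\begin{proof}
As before, it is enough to treat finite $V$.

(i) Replace $d_r$ by the $1$-Lipschitz function $|z|\sin\theta-|g|\cos\theta$, whose $\theta$-derivative is $L=|z|\cos\theta+|g|\sin\theta$. In the proof of Lemma~\ref{lemma:mono}, with $h=0$, rotate the first coordinate $z_{v,1}$ against $b_v$ and take $p_v=|z_v(\phi)|\sin\theta-|\tilde g_v|\cos\theta$. Again $b_v(\phi)=0$ at the local maxima of $p_v$, so Lemma~\ref{lemma:circle} applies. Now
\[
p'(0)=\frac{z_{v^\circ,1}}{|z_{v^\circ}|}\,b_{v^\circ}\sin\theta,\qquad q'(0)=\frac{z_{v^*,1}}{|z_{v^*}|}\,L(x_{v^*})\,U~.
\]
By orthogonal invariance in $\mathbb R^k$, the two first factors have the same law, and each is independent of the factors that follow it. So they cancel from $E|p'(0)|\leq E|q'(0)|$, and $EL(x_{v^*})\geq c_\nu\sin\theta$. The proof of Theorem~\ref{theo:main} now applies, with $G(0)=E\max_v|z_v|$.

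(ii) Let $\delta_v=\sqrt n\mu_v/\sigma_v$, and adjoin indices $-v$ with $x_{-v}=-x_v$ and $\delta_{-v}=-\delta_v$. Put
\[
D_r=\max_v\,(d_r(x_v)+\delta_v\sin\theta),\qquad G(r)=ED_r=H(r,\sqrt{1-r^2}\,\delta)~.
\]
The function $\lambda\mapsto H(r,\lambda\delta)$ is convex. It is even, because $-x$ has the law of $x$, so it is nondecreasing for $\lambda\geq0$. With Lemma~\ref{lemma:mono}, this shows that $G(r)+c_\nu r$ is nonincreasing. Also $G(0)\geq0\geq G(1)$.

For $r<1$, the event $R>r$ says that $(z_v+\delta_v)\sin\theta>|g_v|\cos\theta$ for some $v$. By \eqref{eq:d}, it is implied by $D_r>0$. Conversely, suppose that it holds for the index $v$. If $z_v\geq0$, then $D_r>0$. If $z_v<0$, then $D_r>0$ for the array in which the row $z$ has its sign reversed. Hence
\[
P[R\leq r]\leq P[D_r\leq0],\qquad P[R>r]\leq2P[D_r>0],
\]
and we conclude as in Theorem~\ref{theo:main}.
\end{proof}

For one $t$-statistic and $t\geq0$, \citet{Orabona15} bounds the Mills ratio by a multiple of $\sqrt{1+t^2/\nu}$. (The constant $1/2$ in his Theorem 1 should be $\sqrt{\pi/2}$, as $t=0$ and $\nu\to\infty$ show.) The next theorem is the corresponding bound for an arbitrary supremum. The exponent becomes $3/2$, and by \eqref{eq:example} it cannot be lowered.
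\begin{theorem}
\label{theo:mills}
Let $\nu\geq2$, $0\leq r<1$ and $P[R>r]=\bar\Phi(\zeta)\leq2/5$. Then for all $a\geq0$
\[
P[R>r+a/c_\nu]\leq\bar\Phi(\zeta+a)~.
\]
Consequently, if $P[T^*>t]=\bar\Phi(\zeta)\leq2/5$ and the distribution function of $T^*$ has derivative $f^*(t)$ at $t$, then
\[
\frac{P[T^*>t]}{f^*(t)}\leq\frac{\sqrt\nu}{c_\nu}\left(1+\frac{t^2}\nu\right)^{3/2}\frac{\bar\Phi(\zeta)}{\Phi'(\zeta)}~.
\]
\end{theorem}
\begin{proof}
First let the family be regular. Then $R$ has a density $f$ on $(0,1)$. Write $F(r)=P[R>r]$ and $\tilde F(r)=P[\tilde R>r]$. The functions
\begin{equation}
\label{eq:pq}
p_v(\phi)=\frac{z_v(\phi)_+}{\sqrt{z_v(\phi)^2+|\tilde g_v|^2}},\qquad q_v(\phi)=\frac{z_v(\phi)_+}{|x_v|}
\end{equation}
satisfy the hypotheses of Lemma~\ref{lemma:circle}, and $p(0)=\tilde R$, $q(0)=R$. Let $v^\circ$ and $v^*$ maximize $z_v/|\tilde x_v|$ and $z_v/|x_v|$. Where $\tilde R>0$, its gradient with respect to $\Xi$ has length $\sqrt{1-\tilde R^2}/|\tilde x_{v^\circ}|$. So, where $\tilde R$ and $R$ are positive,
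\begin{equation}
\label{eq:slopes}
p'(0)=\sqrt{1-\tilde R^2}\;|\nabla\tilde R|\;b_{v^\circ},\qquad q'(0)=\sqrt{1-R^2}\;U~.
\end{equation}
Let $0<r_1<r_2<1$. Take $\eta(r)=(1-r^2)^{-1/2}$ on $(r_1,r_2)$ and $\eta=0$ elsewhere. Lemma~\ref{lemma:circle} and (a)--(c) give
\[
c_\nu\,E\big[|\nabla\tilde R|;\ r_1<\tilde R<r_2\big]\leq P[r_1<R<r_2]~.
\]
The function $\tilde R$ is bounded, and it is locally Lipschitz outside finitely many subspaces of codimension $\nu\geq2$. Its gradient is bounded by the integrable function $\max_v1/|\tilde x_v|$. So $\tilde R\in W^{1,1}$, and we can apply \eqref{eq:iso} to its truncation to $[r_1,r_2]$. Since $r_1,r_2$ are arbitrary,
\begin{equation}
\label{eq:first}
f(r)\geq c_\nu I(\tilde F(r))\quad\text{for almost every } r\in(0,1)~.
\end{equation}

It remains to replace $\tilde F$ by $F$. Fix $v$, put $A=\max_\phi q_v(\phi)<1$, and measure angles from the point where this maximum is attained. For $|\phi|<\pi/2$ we then have
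\begin{equation}
\label{eq:A}
q_v(\phi)=A\cos\phi,\qquad p_v(\phi)=\frac{A\cos\phi}{\sqrt{1-A^2\sin^2\phi}}~.
\end{equation}
If $A\leq r$, the sets $\{p_v>r\}$ and $\{q_v>r\}$ are empty. Otherwise they are concentric arcs, with half-lengths $\alpha,\beta\leq\pi/2$ related by $\sin\beta=\sqrt{1-r^2}\sin\alpha$. The difference $\alpha-\beta$ increases with $\alpha$, so it is at most $\arcsin r$.

Thus every point of $\{p>r\}$ is within $\arcsin r$ of $\{q>r\}$, and the lengths of these two sets differ by at most $\#q^{-1}(r)\arcsin r$. The area formula, (a), (c) and \eqref{eq:slopes} give the Rice formula
\[
E\,\#q^{-1}(r)=2\pi\sqrt{1-r^2}\,f(r)\,E|U|\quad\text{for almost every } r\in(0,1)~.
\]
With $y=\arcsin r$ we have $\sqrt{1-r^2}\arcsin r=y\cos y\leq y(\frac\pi2-y)\leq\frac{\pi^2}{16}$. Therefore, almost everywhere,
\begin{equation}
\label{eq:second}
0\leq\tilde F(r)-F(r)\leq\frac{\pi^2}{16}\sqrt{\frac2\pi}\,\frac{f(r)}{c_\nu}~.
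\end{equation}

Take a point $r$ at which \eqref{eq:first} and \eqref{eq:second} hold and $F(r)\leq\frac12-\frac\pi{32}$. Suppose that $f(r)<c_\nu I(F(r))$. Since $I\leq1/\sqrt{2\pi}$, \eqref{eq:second} gives $F\leq\tilde F\leq F+\frac\pi{16}\leq1-F$ at $r$. The function $I$ is concave and symmetric about $1/2$, so $I(\tilde F(r))\geq I(F(r))$. This contradicts \eqref{eq:first}.

Hence the locally absolutely continuous function $\bar\Phi^{-1}\circ F$ has derivative $f/I(F)\geq c_\nu$ almost everywhere on $\{r<1: F(r)\leq\frac12-\frac\pi{32}\}$. This proves the first claim for regular families.

Because $\frac25<\frac12-\frac\pi{32}$, the claim passes to limits of regular families at the continuity points $r$ of $F$, and then to all $r$ by right continuity. The second claim follows by differentiating at $a=0$, since $r=t/\sqrt{\nu+t^2}$ has derivative $\nu^{-1/2}(1+t^2/\nu)^{-3/2}$.
\end{proof}

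Multiplying one ratio $z_v/|x_v|$ by an independent $\chi_n$ restores the normal law. The following theorem says that the same operation applied to the supremum never gives more than the Gaussian supremum. Equality holds for a single index, and for Hotelling's statistic in dimension $d\leq\nu$, where $R^2$ has the law $\mathrm{Beta}(\frac d2,\frac{n-d}2)$. For convex cones, related identities go back to \citet{Perlman69}.
\begin{theorem}
\label{theo:compare}
Let $R_n$ be the statistic $R$ of $n\geq2$ observations, and let $\chi_n$ be independent of it. Then $\chi_nR_n$ is stochastically nondecreasing in $n$, and for all $y\geq0$
\[
P[\chi_nR_n>y]\leq P\big[\sup_vZ_v>y\big]~.
\]
In particular, $ER_n^s\leq E(\sup_vZ_v)_+^s/E\chi_n^s$ for every $s>0$.
\end{theorem}
\begin{proof}
The stochastic order is preserved by limits in distribution, so let the family be regular. By the law of large numbers, $\chi_nR_n$ tends in distribution to $(\max_vZ_v)_+$. So only the monotonicity has to be proved.

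Let $\nu\geq2$, and let $B\geq0$ be independent of everything else, with $B^2\sim\mathrm{Beta}(\frac\nu2,\frac12)$. Then $B\chi_{\nu+1}$ has the law of $\chi_\nu$, and $EB^j=c_\nu/c_{\nu+j}$. It suffices to show that
\begin{equation}
\label{eq:goal}
P[B\tilde R>r]\leq P[R>r],\qquad0<r<1~.
\end{equation}

Use the functions in \eqref{eq:pq}, and on $\{q>r\}$ define
\[
s(\phi)=\arccos\sqrt{\frac{1-q(\phi)^2}{1-r^2}}~.
\]
We claim that the arcs $(\phi-s(\phi),\phi+s(\phi))$ cover $\{p>r\}$. Suppose that $p_v(\psi)>r$, with angles measured as in \eqref{eq:A}. Choose $|\phi|<\pi/2$ with $\tan\phi=(1-A^2)\tan\psi$. The vectors
\[
\big(\sqrt{1-A^2}\cos\phi,\ \sin\phi\big)\quad\text{and}\quad\big(\cos\psi/\sqrt{1-A^2},\ \sin\psi\big)
\]
have the same direction. Their squared lengths are $1-q_v(\phi)^2$ and $1/(1-p_v(\psi)^2)$. Taking the inner product,
\[
\cos(\phi-\psi)=\sqrt{\frac{1-q_v(\phi)^2}{1-p_v(\psi)^2}}>\sqrt{\frac{1-q(\phi)^2}{1-r^2}}~.
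\]
So $q(\phi)>r$ and $|\phi-\psi|<s(\phi)$, as claimed.

On a component $(\phi_1,\phi_2)$ of $\{q>r\}$, the function $s$ is locally Lipschitz and tends to $0$ at both ends. Hence, for $\phi$ in this component,
\[
\phi_1-\int_{\phi_1}^{\phi_2}(s'-1)_+\ \leq\ \phi-s(\phi)\ \leq\ \phi+s(\phi)\ \leq\ \phi_2+\int_{\phi_1}^{\phi_2}(-s'-1)_+~.
\]
Summing over the components, the length of $\{p>r\}$ is at most $\int_{\{q>r\}}\max\{1,|s'|\}$. This is also true if $\{q>r\}$ is the whole circle. By \eqref{eq:slopes}, $|s'(0)|=|U|R/\sqrt{R^2-r^2}$ when $R>r$. So (a) and (c) give
\begin{equation}
\label{eq:kernel}
P[\tilde R>r]\leq E\,k(r/R),\qquad k(u)=E\max\Big\{1,\frac{|U|}{\sqrt{1-u^2}}\Big\}\ \text{ for } 0<u<1,
\end{equation}
where $k=0$ on $[1,\infty]$. For $r\geq1$, \eqref{eq:kernel} is trivial.

We now compute the moments of $k$, using the variable $\sigma=\sqrt{1-u^2}$. The density of $|U|$ at $y$ is proportional to $(1-y^2)^{(\nu-3)/2}$, so
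\[
-\frac{dk}{d\sigma}=\frac{E[\,|U|;\ |U|>\sigma]}{\sigma^2}=\frac{\sqrt{2/\pi}}{c_\nu}\,\frac{(1-\sigma^2)^{(\nu-1)/2}}{\sigma^2}~.
\]
For $l\geq2$, an integration by parts and the beta integral give
\[
\int_0^1\frac{1-(1-\sigma^2)^{(l-1)/2}}{\sigma^2}\,d\sigma=\sqrt{\frac\pi2}\,c_l-1~.
\]
We have $k=1$ at $\sigma=1$, and $k=O(1/\sigma)$ as $\sigma\to0$. Integrating by parts once more, for $j=1,2,\dots$,
\begin{align*}
\int_0^1ju^{j-1}k(u)\,du
&=1+\frac{\sqrt{2/\pi}}{c_\nu}\int_0^1\frac{(1-\sigma^2)^{\frac{\nu-1}2}-(1-\sigma^2)^{\frac{\nu+j-1}2}}{\sigma^2}\,d\sigma\\
&=\frac{c_{\nu+j}}{c_\nu}=\frac1{EB^j}~.
\end{align*}
Therefore $K(u)=Ek(u/B)$ vanishes for $u\geq1$ and satisfies $\int_0^1ju^{j-1}K(u)\,du=1$ for all $j$. A finite measure on $[0,1]$ is determined by its moments, so $K=1$ almost everywhere on $(0,1)$.

Finally, apply \eqref{eq:kernel} at the level $r/B$ and average over $B$. As $R$ has a density on $(0,1)$ and no atom at $1$, we get $P[B\tilde R>r]\leq EK(r/R)=P[R>r]$, which is \eqref{eq:goal}.
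\end{proof}

Conjecture 1 in \citet{AuerCF02} is the bound $e^{-a^2/4}$ for the tail of one $t$-statistic, in a range of $a$ of order $\sqrt\nu$. Theorem~\ref{theo:main} gives a bound of the same form for both tails of a supremum.
\begin{cor}
Let $\nu\geq2$ and $M=\sqrt\nu\,\rho/\sqrt{1-\rho^2}$, with $\rho$ as in Theorem~\ref{theo:main}. If $a\geq0$ and $M+a\leq\sqrt{\nu/10}$, then
\[
P[T^*>M+a]\leq e^{-a^2/4},\qquad P[T^*<M-a]\leq e^{-a^2/4}~.
\]
\end{cor}
\begin{proof}
On $[0,\sqrt{\nu/10}]$, the squared derivative of $t\mapsto c_\nu t/\sqrt{\nu+t^2}$ is at least $\frac\nu{\nu+1}(\frac{10}{11})^3>\frac12$. Apply Theorem~\ref{theo:main} with $a/\sqrt2$ in place of $a$.
\end{proof}

The conjecture was needed to build confidence bounds without knowing the variance. Because Theorem~\ref{theo:main} controls both tails, its center can be estimated from the data. This gives simultaneous bounds without knowing anything about the covariance. Resampling bounds of this kind for unstudentized means are due to \citet{ArlotBR10}.
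\begin{cor}
Let $\nu\geq2$ and $0<\delta<1$, and fix a nonconstant vector in $\mathbb R^n$. Let $\hat R$ be the supremum over $v$ of the absolute sample correlation between this vector and the $n$ observations of coordinate $v$. Put
\[
\hat r=\min\Big\{1,\ \hat R+\frac{2\sqrt{2\log(2/\delta)}}{c_{\nu-1}}\Big\}~.
\]
With probability at least $1-\delta$,
\[
|\bar X_v-\mu_v|\leq\frac{S_v}{\sqrt n}\,\frac{\sqrt\nu\,\hat r}{\sqrt{1-\hat r^2}}\quad\text{for all } v\in V,
\]
where the right side is infinite if $\hat r=1$. Moreover, let $R$ be the smallest number that can replace $\hat r$ in these inequalities for the sample at hand. Then
\[
E\hat r\leq ER+\frac1\nu+\frac{2\sqrt{2\log(2/\delta)}}{c_{\nu-1}}~.
\]
\end{cor}
\begin{proof}
Adjoin the variables $-Z_v$, so that $R$ is the statistic of Theorem~\ref{theo:main}. The sample correlations are $\langle u,g_v\rangle/|g_v|$ for a fixed unit vector $u\in\mathbb R^\nu$. Hence $\hat R$ has the law of $\tilde R$.

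Let $\tilde\rho$ be the center given by Theorem~\ref{theo:main} for $\nu-1$ degrees of freedom, and let $a=\sqrt{2\log(2/\delta)}$. Each of the events $\tilde R>\tilde\rho+a/c_{\nu-1}$ and $\hat R<\tilde\rho-a/c_{\nu-1}$ has probability at most $\delta/2$. Outside them we have $R\leq\tilde R\leq\hat r$, which is the first claim.

By Theorem~\ref{theo:compare}, $c_\nu E\tilde R\leq c_{\nu+1}ER$. Since $c_{\nu+1}/c_\nu=c_{\nu+1}^2/\nu\leq1+1/\nu$ and $R\leq1$, the second claim follows.
\end{proof}

\end{document}
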